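# Learning the Loss: One Label Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper loss and a linear classifier can be fitted together. The BregmanTron of Nock and Menon (2020) does so, and its training risk decreases under a stability condition. One would like a guarantee on the *regret* instead, that is, on the gap to Bayes rule under the learned loss.

We determine when such a guarantee is possible. With one label per observation, no algorithm approaches the regret of the best (loss, classifier) couple on all domains. With $m$ observations and $k$ labels each, the minimax excess regret has order $1/(k\min\{k,\log m\})+1/\sqrt m$. The rate $1/\sqrt m$ is attainable with $O(m)$ labels in total. Up to logarithms, it requires that $m/k^{3/2}$ observations receive more than $k$ labels for every $k\le\sqrt m$, even when labels are requested adaptively. For learners that, like the BregmanTron, relate labels to observations only through the mean operator, we also find the minimax classification error on well-specified domains. One convex program attains all these rates.

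## 1 Introduction

A proper loss is one for which Bayes rule is optimal. Such a loss is determined by its canonical link, so fitting a link amounts to fitting a loss. Nock and Menon (2020) used this to turn the SLIsotron of Kakade et al. (2011) into an algorithm for learning losses, the BregmanTron.

Their guarantee concerns training risk. As they observe, risk differs from the divergence to Bayes rule by a slack, the Bayes risk. The slack is constant for a fixed loss but moves when the loss is learned. This blocks the argument of Kakade et al., and they leave the approximation of Bayes rule open. We ask:

> *What must a learner know about the slack in order to choose a loss?*

**Our main result** is a lower bound for all learners (Theorem 3). It shows that no better algorithm or analysis removes the obstacle: choosing the loss of least regret requires labelling the same observation many times. The bound says how many observations must be relabelled, and how often. A convex program matches it, up to constants for equal numbers of labels and up to logarithms for general schedules (Theorem 4, Corollary 5).

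**Our second result** concerns learners that choose a loss by comparing risks, a class that includes the BregmanTron. Suppose the model is exactly right, with link slopes varying by a factor $\kappa$, and give such a learner infinite data and the slack of $k$ losses. Its best possible excess classification error has order $\min\{1,(\kappa-1)/(k\sqrt\kappa)\}$. For $\kappa\gg k^2$, it can be reduced to guessing while Bayes rule is nearly perfect (Theorem 7).

Proofs are in the Appendix.

## 2 Definitions and notations

We write $c,C$ for positive absolute constants, $z_+=\max\{z,0\}$ and $\nu(f)=\int f\,d\nu$. A *domain* consists of a law for the observation $x$ in the unit ball of $\mathbb R^d$, $d\ge2$, and a Bayes rule $p(x)=\Pr[y=1\mid x]$, where $y\in\{0,1\}$. Repeated labels of $x$ are independent given $x$.

▷ **Losses.** Fix $\kappa>1$. Let $\mathcal A_\kappa$ be the set of functions $A:[0,1]\to\mathbb R$ with Lipschitz derivative such that
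$$A(0)=A'(0)=0,\qquad 1\le A''\le\kappa\ \text{ a.e.}$$
Define
$$A^\star(z)=\max_{t\in[0,1]}\{tz-A(t)\},\qquad u_A=(A^\star)',\qquad F_A(t,z)=A(t)+A^\star(z)-tz .$$
Then $F_A(y,z)$ is the proper canonical loss with inverse link $u_A$. These are the losses of Nock and Menon with slope bounds $1/\kappa$ and $1$; their $U^\star$ is our $A$. We use the convex form of the loss, which equals the Bregman divergence $D_A(t\|u_A(z))$ on the interval where $u_A$ is invertible. The square loss corresponds to $Q(t)=t^2/2$.

▷ **Risk and regret.** Classifiers are affine, $h(x)=w^\top x+b$, and $\mathcal H_W$ contains those with $\|w\|_2,|b|\le W$. We fix $W\ge2\kappa$. The *risk* of a couple $(A,h)$ is $\mathbb E F_A(y,h(x))$. Subtracting the Bayes risk of the loss gives the *regret*
$$R(A,h)=\mathbb E F_A(p(x),h(x))=\mathbb E A^\star(h(x))-\mathbb E[y\,h(x)]+\mathbb E A(p(x)).\tag{1}$$
The regret controls the approximation of Bayes rule, since $\|u_A\circ h-p\|_{L_2}^2\le2R(A,h)$. Put
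$$\mathrm{opt}=\min\{R(A,h):A\in\mathcal A_\kappa,\ h\in\mathcal H_W\}.$$
The *excess regret* of a learner returning $(\hat A,\hat h)$ is $\mathbb E R(\hat A,\hat h)-\mathrm{opt}$. A domain is *well-specified* if $\mathrm{opt}=0$, that is, if $p=u_A\circ h$ for one of these couples.

▷ **Mean operator.** This is the pair $(\mathbb E[y],\mathbb E[yx])$ (Patrini et al., 2014). Together with the law of $x$, it determines the risk of every couple. It does not determine the last term of (1).

## 3 Related work

▷ **Learning the loss.** The SLIsotron learns well-specified domains from single labels. Walder and Nock (2020) and Lam et al. (2023) develop Bayesian and multiclass methods for learning losses. Agnostic guarantees are available through omniprediction (Gollakota et al., 2023; Hu et al., 2025; Bateni et al., 2026). An omnipredictor competes with linear classifiers under each loss separately, so the slack cancels and no loss has to be selected.

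The closest algorithm to ours is that of Acharyya and Ghosh (2015), who minimise a Bregman objective over the link and the weights. The joint convexity we use is their observation. Their objective evaluates the generator at the observed responses. We replace that term by an estimate of the last term of (1).

▷ **Repeated labels.** Tian et al. (2017) and Vinayak et al. (2019) estimate the law of a coin's bias from $k$ tosses of each of $m$ coins. They obtain Wasserstein rates $1/k$ and $1/\sqrt{k\log m}$. We borrow their use of moment matching and Bernstein coefficients, and our scale $K$ below is theirs. Ahdritz et al. (2024) estimate Bayes risks from repeated labels. Cheng and Duchi (2025) show that aggregating labels can restore the consistency of a surrogate loss.

Our uneven schedule uses antithetic multilevel Monte Carlo (Giles, 2015). Two recent preprints prove lower bounds against adaptive replication, for estimating a mixing law (arXiv:2612.50815, which also uses multilevel corrections) and a nested expectation (arXiv:2612.50848).

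Those lower bounds concern estimation and do not imply ours, because an objective can be hard to evaluate and easy to minimise. Our new ingredient is a domain on which exponentially many losses are exactly tied for optimality, with each tie broken by a perturbation that a few labels cannot detect. To our knowledge, the minimax rates below were not previously known.

## 4 The price of a proper canonical loss

▷ **Risk alone always selects the square loss.** We first explain why regret is the criterion to study.

**Lemma 1.** *For every $A\in\mathcal A_\kappa$ there is $b\in\mathbb R$ such that $F_Q(y,z-b)\le F_A(y,z)$ for all $y\in\{0,1\}$ and $z\in\mathbb R$.*

(Proof in Appendix B.) For fixed slope bounds, the square loss thus minimises the training risk over couples on every sample, whatever link generated the data.

▷ **A lower bound for all learners.**

**Definition 2.** An *$(m,k,r)$-learner*, with $m,k\ge1$ and $r\ge0$, receives $m$ i.i.d. observations and requests labels for them, possibly adaptively and at random. On every run, at most $r$ observations receive more than $k$ labels. It returns some $\hat A\in\mathcal A_\kappa$ and any affine $\hat h$.

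Ordinary supervised learning is the case $k=1$, $r=0$. Let
$$K=\sqrt{k\min\{k,\log(3km)\}}\ \ge1 .$$

**Theorem 3.** *For every $(m,k,r)$-learner there is a domain in the plane on which its excess regret is at least*
$$c\,\min\Big\{1,\frac{\kappa-1}{K^2}\Big\}\cdot\min\Big\{1,\sqrt{\frac Kr}\Big\},$$
*where the last factor is $1$ if $r=0$.*

(Proof in Appendix C.) With single labels the bound is $c\min\{1,\kappa-1\}$ for every sample size. It vanishes only as the family shrinks to a single loss.

▷ **A matching convex program.** Write $A=Q+B$. The term $\mathbb E Q(p(x))$ is common to all couples, so only $\mathbb E B(p(x))$ needs estimating.

> **Algorithm 1.**
> **Input:** observations $x_i$ with first labels $y_i$, a closed convex set $\mathcal A'\subseteq\mathcal A_\kappa$, and a linear estimate $\hat\Lambda(B)$ of $\mathbb E B(p(x))$.
> **Output:** a minimiser over $\mathcal A'\times\mathcal H_{2W}$ of
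> $$\Phi(A,h)=\frac1m\sum_{i=1}^m\big[A^\star(h(x_i))-y_ih(x_i)\big]+\hat\Lambda(A-Q).$$

The objective is jointly convex because $A^\star(z)$ is a maximum of linear functions of $(A,z)$. We use two versions.

*Polynomial version.* Each observation gets $k$ labels, of which $Y_i$ are positive. Take $\mathcal A'=\mathcal A_{\kappa,l}$, the set of $A\in\mathcal A_\kappa$ for which $B$ is a polynomial of degree at most $l\le k$. Expand $B(t)=\sum_j\beta_j\binom kjt^j(1-t)^{k-j}$. Then $\hat\Lambda(B)=\frac1m\sum_i\beta_{Y_i}$ is unbiased.

*Multilevel version.* Take $\mathcal A'=\mathcal A_\kappa$ and $T=\lceil\log_2\sqrt m\rceil$. For $0\le j\le T$, give at least $2^j$ labels to each of the first
$$m_j=\big\lceil m\min\{1,(j+1)^32^{-3j/2}\}\big\rceil$$
observations, and request no other labels. Let $y'_{ij},y''_{ij}$ be the means of the two halves of the first $2^j$ labels of $x_i$. Set
$$\hat\Lambda(B)=\frac1m\sum_{i\le m}B(y_i)+\sum_{j=1}^T\frac1{m_j}\sum_{i\le m_j}\Big[B\Big(\frac{y'_{ij}+y''_{ij}}2\Big)-\frac{B(y'_{ij})+B(y''_{ij})}2\Big].\tag{2}$$

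**Theorem 4.** *Let $m\ge3$. The following hold on every domain.*

1. *For a suitable $l$, the polynomial version has excess regret at most $C\big((\kappa-1)/K^2+W/\sqrt m\big)$.*
2. *The multilevel version has excess regret at most $CW/\sqrt m$ and uses at most $Cm$ labels. For every $k$, at most $Cm\log^3(3k)/k^{3/2}$ observations receive more than $k$ labels. None receives more than $2\sqrt m$.*

(Proof in Appendix D.) The couple $(Q,h\equiv1/2)$ always has regret at most $1/8$. Hence the factor $\min\{1,(\kappa-1)/K^2\}$ in Theorem 3 is also sharp in $\kappa$.

**Corollary 5.** *Fix $\kappa$ and $W$, and let constants depend on them.*

1. *With $m\ge3$ observations and $k$ labels each, the minimax excess regret is*
$$\Theta\Big(\frac1{k\min\{k,\log m\}}+\frac1{\sqrt m}\Big).$$
2. *There is $c'>0$ with the following property. If an $(m,k,r)$-learner has excess regret at most $\varepsilon$ on all domains and $k\log(3km)<c'/\varepsilon$, then*
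$$r\ge\frac{c'^2}{\varepsilon^2\,(k\log(3km))^{3/2}}.$$

(Proof in Appendix E.) At $\varepsilon\asymp m^{-1/2}$, the multilevel schedule is therefore optimal up to logarithms at all these values of $k$ simultaneously. It reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ labels, whereas labelling all observations equally takes $\Theta(\varepsilon^{-3}/\log(1/\varepsilon))$.

▷ **Well-specified domains.** The BregmanTron's gradient step reads the labels through the mean operator, and its link step fits the previous predictions. It therefore belongs to the following class, with the sample playing the role of the domain.

**Definition 6.** A *risk-based learner of order $k\ge1$* fixes functions $f_1,\dots,f_k:[0,1]\to\mathbb R$ in advance. It receives the law of $x$, the mean operator and the numbers $\mathbb E f_j(p(x))$, all exactly, and nothing else. Its output is unrestricted.

Such a learner knows the risk of every couple and can know the slack of any $k$ losses. With $f_j(t)=t^j$, the extra numbers describe how often $k$ annotators agree. Let
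$$\Delta=\min\Big\{1,\frac{\kappa-1}{k\sqrt\kappa}\Big\}.$$

**Theorem 7.**

1. *For every risk-based learner of order $k$, there are two well-specified domains in the plane that give it identical inputs and satisfy the following. Any estimate of $p$ has $L_2$ error at least $\Delta/256$ on one of them. Any classifier has excess zero-one error at least $\Delta/256$ on one of them.*
2. *If $0<\varepsilon\le1/4$ and $\kappa\ge150k^2/\varepsilon^3$, the two domains can be chosen with Bayes error at most $\varepsilon$, while every classifier has error at least $(1-\varepsilon)/2$ on one of them.*
3. *With $f_j(t)=t^j$, the population form of Algorithm 1 on $\mathcal A_{\kappa,k}$ is risk-based of order $k$. On every well-specified domain, its $L_2$ error is at most $8\Delta$ and its excess zero-one error is at most $16\Delta$.*

(Proof in Appendix F.)

## 5 Discussion

A small example shows what the mean operator misses. Place $5,10,5$ observations at $-1,0,1$. Let the numbers of positive labels be $(0,6,4)$ in one sample and $(1,4,5)$ in another. Both samples are fitted exactly with $\kappa=3$, the first by a concave link and the second by a convex one. Their mean operators agree, so the BregmanTron returns the same loss for both.

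Nock and Menon ask whether near-optimal couples can be very different. Setting $\alpha=0$ in Appendix C gives exponentially many *exactly* optimal couples. They come in pairs whose curvatures differ by the full factor $\kappa$ on a set of length $1/12$.

The two lower bounds have different scopes. Theorem 3 covers all learners, but uses a misspecified and highly irregular Bayes rule, as the agnostic setting allows. Theorem 7 uses well-specified domains but restricts the learner. Some restriction is needed there, since the SLIsotron, which is not risk-based, succeeds with single labels. We have not optimised constants, and the one in Theorem 3 is very small. We do not claim that the dependence on $W$ is optimal.

## 6 Conclusion

The BregmanTron's guarantee on risk cannot be strengthened to vanishing agnostic excess regret by any algorithm that sees one label per observation. Repeated labels remove the obstacle and leave a convex problem. A constant number per observation suffices on average, provided the counts have a tail of order $k^{-3/2}$ up to logarithms. The exact logarithmic factors in that tail remain open.

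# Appendix

## A Factsheet on losses and polynomials

▷ **Quadratic bounds.** The map $s\mapsto A(s)-sz$ is 1-strongly convex on $[0,1]$, with minimiser $u_A(z)$. Since $F_A(t,z)$ is its suboptimality at $t$,
$$\tfrac12(t-u_A(z))^2\le F_A(t,z)\le\tfrac12(z-A'(t))^2.\tag{3}$$
This does not use the normalisation at $0$.

▷ **Affine terms.** If $\tilde A(t)=A(t)+a+bt$, then
$$F_{\tilde A}(t,z)=F_A(t,z-b).\tag{4}$$

▷ **Mixtures of hinges.** For $A=Q+B\in\mathcal A_\kappa$, the function $u_A'$ is a probability density on $[0,\kappa]$, we have $0\le B''\le\kappa-1$, and
$$A^\star(z)=\int_0^\kappa(z-s)_+u_A'(s)\,ds,\qquad B(t)=\int_0^1(t-s)_+B''(s)\,ds.\tag{5}$$

▷ **Legendre polynomials.** Let $L_n$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|L_n|\le\sqrt{2n+1}$ and $-(t(1-t)L_n')'=n(n+1)L_n$. On $[-1,1]$, the $j$-th largest zero of the Legendre polynomial of degree $n$ is $\cos\theta$ for some $\theta\in(0,\pi)$ with $\theta>(2j-1)\pi/(2n+1)$ (Szegő, 1975, Theorem 6.21.2).

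▷ **Bernstein polynomials.** Let $b_j(t)=\binom kjt^j(1-t)^{k-j}$, so that $\int_0^1b_j=1/(k+1)$. The spectral decomposition of the Bernstein–Durrmeyer operator (Derriennic, 1981) states that
$$(k+1)\sum_{j=0}^kb_j(s)b_j(t)=\sum_{n=0}^k\gamma_nL_n(s)L_n(t),\qquad\gamma_n=\prod_{i=1}^n\frac{k+1-i}{k+1+i}.\tag{6}$$
The $\gamma_n$ decrease, and for $n\le k$,
$$e^{-6n^2/k}\le\gamma_n\le e^{-n^2/(k+1)},\qquad1-\gamma_n\le\frac{n(n+1)}{k+1}.\tag{7}$$
The last two bounds follow from $\frac{1-s}{1+s}\le e^{-2s}$ and $1-\prod(1-a_i)\le\sum a_i$. For the first, when $n\le(k+1)/2$, use $\frac{1-s}{1+s}\ge e^{-4s}$ on $[0,1/2]$. Otherwise use $\gamma_n\ge\gamma_k=\binom{2k+1}k^{-1}\ge4^{-k}$.

## B Proof of Lemma 1

Let $b=B(1)$ and $\tilde A(t)=Q(t)+bt$. Convexity of $B$ gives $\tilde A\ge A$, with equality at $0$ and $1$. Hence $\tilde A^\star\le A^\star$, and $F_{\tilde A}(y,z)\le F_A(y,z)$ for $y\in\{0,1\}$. Apply (4). ∎

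## C Proof of Theorem 3

Set
$$J=\lceil\max\{2K,7\sqrt\kappa\}\rceil,\quad\lambda=\frac{\kappa-1}2,\quad\rho=\frac1{24J},\quad\tau=10^{-5},\quad\alpha=\frac\tau{12}\min\Big\{1,\sqrt{\frac Jr}\Big\}.$$
The *nodes* are $t_j=\frac14\big(1-\cos\frac{j\pi}{2J}\big)\in[0,\frac12]$, for $j$ modulo $4J$. Let $I$ consist of $J$ consecutive integers in $[J/2,3J/2]$. The nodes increase for $0\le j\le2J$, and for $i\in I$,
$$|t_{i\pm1}-t_i|=\tfrac12\sin\Big(\frac{i\pi}{2J}\pm\frac\pi{4J}\Big)\sin\frac\pi{4J}\ge\frac{\sin(\pi/8)}{4J}\ge2\rho.\tag{8}$$

### C.1 A helper result on localised perturbations

**Lemma 8.** *For each $i\in I$ there are a probability measure $P_i$ and a signed measure $\nu_i$ on the nodes, with $|\nu_i|\le P_i$, such that:*

- *(a) $\nu_i$ annihilates polynomials of degree at most $J$;*
- *(b) $\nu_i(\{t_i\})\ge1/8$;*
- *(c) $\int(t-t_i)^2dP_i\le5/(4J^2)$;*
- *(d) $\sum_{j=0}^k|\nu_i(b_j)|\le1/m$.*

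*Proof.* We sample the Fejér–Korovkin kernel. Let $\eta=e^{\pi\sqrt{-1}/(2J)}$ and $G(z)=\sum_{s=1}^{J-1}\sin(s\pi/J)z^s$. With $j$ ranging modulo $4J$, define
$$\omega_j=\frac{|G(\eta^j)|^2}{2J^2},\qquad P_i=\sum_j\omega_j\delta_{t_{i+j}},\qquad\nu_i=\sum_j(-1)^j\omega_j\delta_{t_{i+j}}.$$
The squared coefficients of $G$ sum to $J/2$. Parseval's identity over the $4J$-th roots of unity therefore gives $\sum_j\omega_j=1$.

(a) If $\deg f\le J$, then $\omega_jf(t_{i+j})$ is a linear combination of the sequences $\eta^{nj}$ with $|n|\le2J-2$. Each is orthogonal to $(-1)^j=\eta^{2Jj}$.

(b) We have $t_{i+j}=t_i$ only for $j\equiv0$ or $j\equiv-2i$, and both are even. Since $G(1)\ge\sum_s\sin^2(s\pi/J)=J/2$, we have $\omega_0\ge1/8$.

(c) The polynomial $(z-1)G(z)$ has at most $J$ nonzero coefficients, each of size at most $\pi/J$. Parseval's identity gives $\sum_j\omega_j|\eta^j-1|^2\le2\pi^2/J^2\le20/J^2$. Now use $|t_{i+j}-t_i|\le|\eta^j-1|/4$.

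(d) If $J\ge k$, the sum is zero by (a). Otherwise $K<k$, so $J^2\ge4K^2\ge2(k+1)\log(3km)$. By Cauchy–Schwarz, (6), (a) and (7),
$$\Big(\sum_j|\nu_i(b_j)|\Big)^2\le\sum_{n=J+1}^k\gamma_n\nu_i(L_n)^2\le(k+1)^2e^{-J^2/(k+1)}\le\frac1{m^2}.\qquad∎$$

### C.2 The losses and the domains

Let $A_0\in\mathcal A_\kappa$ have $A_0''=1+\lambda$ on $[0,\frac12]$ and $A_0''=1$ on $(\frac12,1]$. Define
$$\psi(s)=\begin{cases}\rho^2/4-s^2/2,&|s|\le\rho/2,\\(\rho-|s|)_+^2/2,&|s|>\rho/2.\end{cases}$$
This bump is $C^1$, with $|\psi''|\le1$ and $\psi'(0)=0$. For $\sigma\in\{-1,1\}^I$, put
$$A_\sigma(t)=A_0(t)-\lambda\sum_{i\in I}\sigma_i\psi(t-t_i).$$
By (8), the bumps lie in $(0,\frac12)$ and do not overlap. Hence $A_\sigma\in\mathcal A_\kappa$. Moreover $A_\sigma'=A_0'$ at every node, and $A_\sigma=A_0$ on $[\frac12,1]$.

Let $v=\frac{1+\lambda}J\sum_i\mathrm{Var}(P_i)$. Lemma 8(c) gives $v\le5\kappa/(4J^2)<1/32$. Split $[0,1)$ into $J$ equal blocks indexed by $I$, and split each block into $M\ge m^2/\tau$ equal cells.

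The observation is $x=\big(A_0'(q)/(2\kappa),\,\zeta/2\big)$, where $(q,\zeta)$ is drawn as follows.

- *Type $i\in I$*, with probability $1/(3J)$ each. Independently, $q\sim P_i$, $|\zeta|$ is uniform on block $i$, and $\zeta$ has a uniform sign.
- *Two anchors*, with probability $1/3$ each. Here $\zeta=0$, and $q=5/8$ or $q=7/8$.

The observation determines $(q,\zeta)$ and the type. The classifier $h_0(x)=A_0'(q)$ belongs to $\mathcal H_W$.

At the two anchors, set $p=5/8-4v$ and $p=7/8+4v$ respectively. Both values lie in $[\frac12,1]$. For the other observations, give each cell a shift $\xi\in[0,1)$. If $x$ has type $i$ and $|\zeta|$ has relative position $s\in[0,1)$ in its cell, let $p(x)$ be the quantile of $P_i+\alpha\sigma_i\nu_i$ at level $s+\xi$ modulo $1$.

This defines a domain for every choice of signs and shifts. In each such domain, conditionally on type $i$, the value $p(x)$ has law $P_i+\alpha\sigma_i\nu_i$ and is independent of $q$.

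### C.3 Reduction to guessing signs

Given type $i$, the variables $p$ and $q$ have the same mean, by Lemma 8(a). The displacements at the anchors cancel, so $\mathbb E[p-q]=0$. The uniform sign gives $\mathbb E[(p-q)\zeta]=0$. Finally,
$$\mathbb E[(p-q)A_0'(q)]=-\frac v3+\frac{4v}3\big(A_0'(\tfrac78)-A_0'(\tfrac58)\big)=0.$$
Thus $\mathbb E[(p-q)h(x)]=0$ for every affine $h$. Substituting in (1) gives
$$R(A,h)=\mathbb E F_A(q,h(x))+\Gamma(A)+\frac\alpha{3J}\sum_i\sigma_i\nu_i(A),\tag{9}$$
where
$$\Gamma(A)=\tfrac13\big[A(\tfrac58-4v)+A(\tfrac78+4v)-A(\tfrac58)-A(\tfrac78)\big].$$
The first term of (9) is nonnegative and vanishes at every couple $(A_\sigma,h_0)$. Since $A-A_0$ is convex on $[\frac12,1]$, we also have $\Gamma(A)\ge\Gamma(A_0)=\Gamma(A_\sigma)$. All $2^J$ couples $(A_\sigma,h_0)$ therefore minimise the first two terms.

Now draw the signs and shifts independently and uniformly. Evaluate (9) at $(A_\sigma,h_0)$ and average. In the last sum only the diagonal terms survive, and $\nu_i(\psi(\cdot-t_i))\ge\rho^2/32$ by (8) and Lemma 8(b). Hence
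$$\mathbb E\,\mathrm{opt}\le\Gamma(A_0)-\frac{\alpha\lambda\rho^2}{96}\le\Gamma(A_0)-\frac{\alpha\lambda}{3J^2}\cdot5\tau.\tag{10}$$

Every $A\in\mathcal A_\kappa$ has $|A''-(1+\lambda)|\le\lambda$, and $\nu_i$ annihilates quadratics. Taylor's formula at $t_i$ and Lemma 8(c) give $|\nu_i(A)|\le\lambda/J^2$. Let $V_i$ be the total variation distance between the laws of $\hat A$ given $\sigma_i=1$ and given $\sigma_i=-1$. Then $|\mathbb E[\sigma_i\nu_i(\hat A)]|\le\lambda V_i/J^2$. With (9) and (10), this yields
$$\mathbb E[R(\hat A,\hat h)-\mathrm{opt}]\ge\frac{\alpha\lambda}{3J^2}\Big(5\tau-\frac1J\sum_iV_i\Big).\tag{11}$$

### C.4 The information in the labels

Except with probability $m^2/M\le\tau$, no two non-anchor observations share a cell. On that event, given $\sigma$ and the observations, their values $p(x)$ are independent with laws $P_i+\alpha\sigma_i\nu_i$, because their shifts are independent. We pass to the ideal experiment in which this always holds. Doing so changes each $V_i$ by at most $2\tau$.

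We also strengthen the learner. It first receives $k$ labels for every observation. It may then adaptively ask for the exact value $p(x)$ at $r$ observations. This suffices to simulate any $(m,k,r)$-learner.

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^i$ be $\sigma$ with sign $i$ flipped. In the chain rule for $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})$, only observations of type $i$ contribute. We bound each contribution by a $\chi^2$ divergence, using $\alpha\le1/2$.

- *The first $k$ labels.* Their sum is sufficient, and its two possible laws are $j\mapsto P_i(b_j)\pm\alpha\nu_i(b_j)$. Since $|\nu_i(b_j)|\le P_i(b_j)$, the divergence is at most $8\alpha^2\sum_j|\nu_i(b_j)|\le8\alpha^2/m$.
- *A revealed value.* The two priors have likelihood ratio between $\frac{1-\alpha}{1+\alpha}$ and its inverse. The ratio of the two posteriors therefore lies between the squares of these numbers, and so within $16\alpha$ of $1$. The divergence is at most $256\alpha^2$.

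Each observation has at most one type, so summing over $i$ gives
$$\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le(8+256r)\alpha^2.$$
Convexity of total variation, Pinsker's inequality and Jensen's inequality now give
$$\frac1J\sum_iV_i\le2\tau+\alpha\sqrt{\frac{8+256r}{2J}}\le3\tau.$$

By (11), some choice of signs and shifts has excess regret at least $2\tau\alpha\lambda/(3J^2)$. To conclude, note that $J\ge K$ and
$$J^2\le64\max\{K^2,\kappa\}\le128\max\{K^2,\kappa-1\}.\qquad∎$$

## D Proof of Theorem 4

### D.1 Helper results

**Lemma 9.** *For $A\in\mathcal A_\kappa$ and $l\ge1$, there are $\bar A\in\mathcal A_{\kappa,l}$ and $b\in[0,\kappa-1]$ such that, for all $t\in[0,1]$ and $z\in\mathbb R$,*
$$F_{\bar A}(t,z-b)\le F_A(t,z)+\frac{13(\kappa-1)}{l^2},\qquad F_{\bar A}(u_A(z),z-b)\le\frac{13(\kappa-1)^2}{l^2}.$$

*Proof.* We first find a polynomial $\tilde B$ of degree at most $l$ such that, on $[0,1]$, both $\tilde B'$ and $\tilde B''$ take values in $[0,\kappa-1]$ and
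$$0\le\tilde B-B\le13(\kappa-1)/l^2,\qquad|\tilde B'-B'|\le5(\kappa-1)/l.\tag{12}$$
For $l=1$, take $\tilde B(t)=tB(1)$.

For $l\ge2$, we use the kernel of Bojanic and DeVore (1969). Let $j=\lfloor(l+2)/4\rfloor$. Let $P$ be the Legendre polynomial of degree $2j$ on $[-1,1]$, and let $s_0$ be its smallest positive zero. Appendix A gives $s_0<3\pi/(8j+2)<5/l$.

Let $Z$ have density proportional to $(P(s)/(s^2-s_0^2))^2$ on $[-1,1]$. This is an even polynomial of degree $4j-4\le l-2$. Orthogonality of $P$ to $P(s)/(s^2-s_0^2)$ gives $\mathbb EZ^2=s_0^2$.

On $[-1,1]$, the function $\varphi(s)=\mathbb E(s-Z)_+$ is a polynomial of degree at most $l$. Its derivative is the distribution function of $Z$. It satisfies $\varphi(s)\ge s_+$ and
$$\int_{-1}^1(\varphi(s)-s_+)\,ds=\frac{s_0^2}2,\qquad\int_{-1}^1|\varphi'(s)-\mathbf 1_{s>0}|\,ds=\mathbb E|Z|\le s_0.$$
By (5), $\tilde B(t)=\int_0^1\varphi(t-s)B''(s)\,ds$ has all the required properties.

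Put $\tilde A=Q+\tilde B$. Since $\tilde A^\star\le A^\star$, (12) gives $F_{\tilde A}\le F_A+13(\kappa-1)/l^2$. For $z\in[0,A'(1)]$ we have $z=A'(u_A(z))$, so (3) and (12) give
$$F_{\tilde A}(u_A(z),z)\le13(\kappa-1)^2/l^2.$$
This extends to all $z$, because $F_{\tilde A}(0,\cdot)$ is nondecreasing and $F_{\tilde A}(1,\cdot)$ is nonincreasing. Finally, set $b=\tilde B'(0)$ and $\bar A(t)=\tilde A(t)-\tilde B(0)-bt$, and apply (4). ∎

**Lemma 10.** *Let $e=\mathbb E\sup_{Q+B\in\mathcal A'}|\hat\Lambda(B)-\mathbb EB(p(x))|$. Algorithm 1 satisfies*
$$\mathbb ER(\hat A,\hat h)\le\min_{\mathcal A'\times\mathcal H_{2W}}R+2e+CW/\sqrt m.$$

*Proof.* It suffices to show that the expected uniform distance between $\Phi$ and $R-\mathbb EQ(p(x))$ is at most $e+CW/\sqrt m$.

By (5), the sampling error of $A^\star(h(x))$ is at most the largest sampling error of $(h(x)-s)_+$ over $s\in[0,\kappa]$. Let $\epsilon_i$ be independent uniform signs. Symmetrisation and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum by
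$$4\,\mathbb E\sup_{h,s}\Big|\frac1m\sum_i\epsilon_i(h(x_i)-s)\Big|\le\frac{4(4W+\kappa)}{\sqrt m}.$$
The term $yh(x)$ contributes at most $4W/\sqrt m$, and $\kappa\le W/2$. ∎

We use one more fact. Let $g_1,\dots,g_n$ be bounded i.i.d. random functions on $[0,1]$. By Cauchy–Schwarz,
$$\mathbb E\sup_{0\le B''\le\kappa-1}\Big|\int_0^1B''\cdot\Big(\frac1n\sum_ig_i-\mathbb Eg_1\Big)\Big|\le(\kappa-1)\sqrt{\frac1n\,\mathbb E\int_0^1g_1^2}.\tag{13}$$

### D.2 The polynomial version

Take $l=\max\{1,\lfloor\min\{k,\sqrt{k\log(m)/24}\}\rfloor\}$. By Lemma 9, the minimum in Lemma 10 is at most $\mathrm{opt}+13(\kappa-1)/l^2$. If $k\le m$, then $l\ge cK$. If $k>m$, then $l^2\ge cm$. In both cases this term is within the claimed bound.

It remains to bound $e$. If $l=1$, then $B=0$ and $e=0$. Otherwise (7) gives $\gamma_l\ge m^{-1/4}$. With inner products in $L_2[0,1]$, put
$$H=\sum_{n\le l}(\gamma_n^{-1}-1)\langle B,L_n\rangle L_n.$$
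Integrating (6) against $B+H$ shows that
$$\beta_j=(k+1)\langle B,b_j\rangle+(k+1)\langle H,b_j\rangle.$$

By (5), the first summand is the integral of $B''$ against a function with values in $[0,1]$ that depends only on $j$. By (13), it contributes at most $(\kappa-1)/\sqrt m$ to $e$.

By (6), (7) and the Legendre differential equation, the vector of second summands has squared Euclidean norm
$$(k+1)\sum_{n\le l}\frac{(1-\gamma_n)^2}{\gamma_n}\langle B,L_n\rangle^2\le\frac{\|(t(1-t)B')'\|_{L_2}^2}{(k+1)\gamma_l}\le\frac{4(\kappa-1)^2m^{1/4}}k.$$
The empirical frequencies of the $Y_i$ are at expected Euclidean distance at most $1/\sqrt m$ from their means. Therefore
$$e\le(\kappa-1)\big(m^{-1/2}+2k^{-1/2}m^{-3/8}\big).$$
If $k\ge m^{1/4}$, then $k^{-1/2}m^{-3/8}\le m^{-1/2}$. Otherwise $k^{-1/2}m^{-3/8}\le m^{-1/4}/k\le C/K^2$. This proves part 1.

### D.3 The multilevel version

The expectation of (2) telescopes to $\mathbb EB(\bar y)$, where $\bar y$ is the mean of $2^T$ labels of one observation. By Taylor's formula, the bias is at most $(\kappa-1)2^{-T}/8\le(\kappa-1)/\sqrt m$. By (5) and (13), the first average in (2) contributes at most $(\kappa-1)/\sqrt m$ to $e$.

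The bracket at level $j$ equals $-\int B''g$, where
$$g(s)=\tfrac12(y'-s)_++\tfrac12(y''-s)_+-\big(\tfrac{y'+y''}2-s\big)_+ .$$
This function vanishes outside the interval between $y'$ and $y''$ and has height $|y'-y''|/4$. Hence $\int g^2\le|y'-y''|^3$.

Given $x$, the difference $y'-y''$ is a mean of $2^{j-1}$ independent centred variables bounded by $1$. Its fourth moment is at most $3\cdot4^{1-j}$, so $\mathbb E\int g^2\le C2^{-3j/2}$. By (13), level $j$ contributes at most
$$\frac{C(\kappa-1)2^{-3j/4}}{\sqrt{m_j}}\le\frac{C(\kappa-1)}{\sqrt m}\max\{2^{-3j/4},(j+1)^{-3/2}\}.$$
These terms are summable, and Lemma 10 gives the regret bound.

The number of labels is at most $\sum_{j\le T}2^jm_j\le Cm$. No observation gets more than $2^T<2\sqrt m$ labels. The sequence $m_j$ is nonincreasing. So for $k<2^T$, the number of observations with more than $k$ labels is $m_j$ for the least $j$ with $2^j>k$. This is at most $Cm\log^3(3k)/k^{3/2}$. ∎

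## E Proof of Corollary 5

Let $c'=c\min\{1,\kappa-1\}$, with $c$ from Theorem 3. Since $K\ge1$, that theorem gives the lower bound $c'K^{-2}\min\{1,\sqrt{K/r}\}$.

For part 1, taking $r=0$ gives $c'/K^2$. Every learner with $m$ observations is also an $(m,1,m)$-learner, which gives $c'/\sqrt m$. Theorem 4 matches the sum. We may replace $\log(3km)$ by $\log m$, because the two are comparable when $k\le m$, and $1/\sqrt m$ dominates otherwise.

For part 2, the hypothesis gives $c'/K^2>\varepsilon$. Hence $\varepsilon\ge c'K^{-2}\sqrt{K/r}$, that is, $r\ge c'^2/(\varepsilon^2K^3)$. Now use $K^2\le k\log(3km)$. ∎

## F Proof of Theorem 7

▷ **Construction.** As in the example of Long and Servedio (2010), a few influential points will offset the contribution of the others. Let $0<\varepsilon\le1/4$, $M=k+2$ and
$$0<\delta\le\min\Big\{\frac12-\varepsilon,\ \frac{\varepsilon^{3/2}(\kappa-1)}{8M\sqrt\kappa}\Big\}.\tag{14}$$
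Put
$$a=\frac{\kappa+1}{2\kappa},\qquad\rho=\frac{4\delta\sqrt\kappa}{\kappa-1}\sqrt{\frac{1-\varepsilon}\varepsilon}\le\frac\varepsilon{2M}.$$
For $1\le i\le M$, let cell $i$ be $[c_i-\rho,c_i+\rho]\subseteq[0,\varepsilon]$, where $c_i=(2i-1)\rho$. Define
$$S_i(f)=f(c_i+\rho)+f(c_i-\rho)-f(c_i+a\rho)-f(c_i-a\rho).$$
The $k+1$ linear equations $\sum_i\theta_i=0$ and $\sum_i\theta_iS_i(f_j)=0$, $1\le j\le k$, have a nonzero solution in $\mathbb R^M$. Scale it so that $\sum_i|\theta_i|=1$. Its positive and negative parts then have mass $1/2$ each.

Let $s$ be an independent uniform sign, and draw
$$(p_1,p_2)=\begin{cases}(c_i+sa\rho,\ c_i+s\rho)&\text{with probability }\varepsilon\theta_i,\text{ for }\theta_i>0,\\(c_i+s\rho,\ c_i+sa\rho)&\text{with probability }\varepsilon|\theta_i|,\text{ for }\theta_i<0,\\(\frac12+s\delta,\ \frac12-s\delta)&\text{with probability }1-\varepsilon.\end{cases}$$
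Define $A_1,A_2\in\mathcal A_\kappa$ by $A_1''=\kappa$ on the cells with $\theta_i>0$, $A_2''=\kappa$ on the cells with $\theta_i<0$, and second derivative $1$ elsewhere. Put
$$x=\big(A_1'(p_1),A_2'(p_2)\big)/(2\kappa).$$
For $n=1,2$, domain $n$ has this law of $x$ and Bayes rule $p_n=u_{A_n}(2\kappa x^{(n)})$, where $x^{(n)}$ is the $n$-th coordinate. Both domains are well-specified.

▷ **The inputs coincide.** For any $f$,
$$\mathbb E[f(p_2)-f(p_1)]=\frac\varepsilon2\sum_i\theta_iS_i(f).$$
This vanishes for every $f_j$, and also for $f(t)=t$. Averaging over $s$ in the three cases gives
$$\mathbb E[(p_2-p_1)A_1'(p_1)]=\frac\varepsilon2\kappa a(1-a)\rho^2-\frac\varepsilon2(1-a)\rho^2-2(1-\varepsilon)\delta^2.$$
The first two terms sum to $\varepsilon(\kappa-1)^2\rho^2/(8\kappa)$, so the total is zero by the choice of $\rho$. Exchanging the two indices gives $\mathbb E[(p_1-p_2)A_2'(p_2)]=0$. The mean operators therefore agree.

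▷ **Part 1.** Take $\varepsilon=1/4$ and the largest $\delta$ allowed by (14). Since $M\le3k$, we have $\delta\ge\Delta/192$. We also have $\|p_1-p_2\|_{L_2}\ge\sqrt3\,\delta$, so any estimate is at distance at least $\sqrt3\,\delta/2$ from one of the two rules.

At each of the two central points, the Bayes decisions of the two domains are opposite, and a wrong decision costs $2\delta$. The two excess zero-one errors thus sum to at least $3\delta/2$. Both claims follow, as $3\delta/4\ge\Delta/256$. For randomised learners they hold in expectation.

▷ **Part 2.** The hypothesis gives $(\kappa-1)^2/\kappa\ge\kappa-2\ge144k^2/\varepsilon^3$, so (14) allows $\delta=\frac12-\varepsilon$. Every value of $p_1$ and $p_2$ is then within $\varepsilon$ of $0$ or $1$, which bounds the Bayes errors. At the central points $p_1+p_2=1$, so the errors of any classifier on the two domains sum to at least $1-\varepsilon$.

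▷ **Part 3.** For $A\in\mathcal A_{\kappa,k}$, the learner's inputs determine $R(A,h)-\mathbb EQ(p(x))$. The learner can therefore minimise $R$ over $\mathcal A_{\kappa,k}\times\mathcal H_{2W}$. Applying (3) to its output and both bounds of Lemma 9 to the true couple gives
$$\|u_{\hat A}\circ\hat h-p\|_{L_2}^2\le2R(\hat A,\hat h)\le\frac{26\min\{\kappa-1,(\kappa-1)^2\}}{k^2}\le\frac{52(\kappa-1)^2}{\kappa k^2}.$$
The $L_2$ error is also at most $1$, so it is at most $8\Delta$. Thresholding an estimate at $1/2$ has excess zero-one error at most twice its $L_2$ error, which gives $16\Delta$. ∎
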